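\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rk}}

\title{\LARGE\bf The Shortest Compression Period for Distributed Optimization with Equality Constraints:\\ Accelerated Convergence at the Cut-Set Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spatio-temporal compressor can send very little in each round by changing its rule from round to round. We ask how much of this time variation is needed, and whether equality constraints can replace it. Let $c(S)$ be the number of real scalars that enter a set $S$ of agents per round, and let $N(S)$ be the nullity of the local constraints held in $S$. On every directed network, a convergent $T$-periodic algorithm that is differentiable at rest exists if and only if $Tc(S)\ge N(S)$ for every cut $S$. The threshold is attained with an accelerated linear rate that involves neither a spectral gap nor the conditioning of the constraints. For a coupled constraint on a variable in $\R^d$, the shortest period is $\lceil d/\lambda\rceil$, where $\lambda$ is the minimum cut. The construction also shows that approximate all-reduce attains the cut-set bound on every network, which was previously known for rings.
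\end{abstract}

\section{Introduction}
In distributed optimization, agents minimize a sum of private functions by exchanging messages over a network. For smooth strongly convex problems, gradient tracking converges linearly \cite{NOS}, optimal rates are known \cite{Scaman}, and affine constraints of several kinds can be included \cite{Yarmoshik}. These methods send whole vectors in every round.

Compression shortens the messages. The scalarized compressor of \cite{Wang} sends one linear functional of a vector in $\R^d$, and the resulting consensus flow converges linearly exactly when the functional is persistently exciting. In discrete time, a periodic functional with this property has period at least $d$. Random functionals are used in \cite{Rostami}. The spatio-temporal (ST) compressors of \cite{RenST} generalize scalarization, and Ren, Wang, Wu and Shi \cite{Ren} apply them to problems with local or coupled equality constraints. Their condition on the compressor does not involve the constraints, and they suggest designing compressors that exploit them. Fixed linear messages are studied in \cite{Zhu}, for agreement on an unspecified value.

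Cuts limit what any such scheme can do. Linear network codes attain the cut-set bound for multicast \cite{KM,Ho} and for computing a sum at one receiver \cite{AFKZ}. Cuts also govern linear time-invariant control networks \cite{Park} and, up to logarithmic factors, stochastic optimization under bandwidth limits \cite{Tyurin}. A gradient step, however, needs both a sum and a multicast, a combination called all-reduce. For exact all-reduce, the bounds of \cite{Zhou} leave a gap of nearly two even on rings and complete graphs, and the best uncoded schedules on undirected graphs are governed by tree packing \cite{Yang}. The closest earlier result is due to Munim and Ramamoorthy \cite{Munim}. They show that, on a directed ring, the cut-set bound is attained asymptotically if an arbitrarily small error is allowed.

We ask for the shortest period with which the two problems of \cite{Ren} can be solved over given channels. There are three contributions. First, for local constraints we determine this period on every network, and attain it with exact accelerated convergence. Local constraints can remove the need for time variation altogether. Second, we do the same for coupled constraints, which turn out to leave the period unchanged. Third, we extend the result of \cite{Munim} from rings to all networks.

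The lower bounds are cut-set rank arguments of a familiar kind. The main work is to perform the sum and the multicast simultaneously on the same channels, each with delay $n-1$ for $n$ agents, when the multicast alone may already saturate a cut. We combine generic network codes \cite{KM,Ho}, superposition of a weak signal on a strong one \cite{Cover}, gradient increments as in \cite{NOS}, and Nesterov's method \cite{Nesterov}.

\emph{\bf Notation.} The Euclidean norm is $\|\cdot\|$, vertical stacking is $[a;b]$, and $A^+$ is the pseudoinverse. Signals vanish at negative times, and $s$ is the unit delay: $(sy)_k=y_{k-1}$. A \emph{stable filter} is a real rational matrix in $s$ with no pole in $|s|\le2$. It is causal, has a finite-dimensional realization, and has impulse response $O(2^{-k})$.

\section{Problem Formulation}
\subsection{Constrained Distributed Optimization}
Let $V=\{1,\dots,n\}$, $n\ge2$, be the set of agents. Agent $i$ holds a function $f_i:\R^d\to\R$, a matrix $A_i$ and a vector $b_i$. Put $f=\frac1n\sum_if_i$. Every agent must find the solution $x^*$ of one of the following problems, named as in \cite{Ren}.
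\begin{itemize}
\item[P1)] Distributed constraints (DLEC-DO): minimize $f(x)$ subject to $A_ix=b_i$ for all $i\in V$.
\item[P2)] Coupled constraints (CLEC-DO): minimize $f(x)$ subject to $\bar Ax=\sum_ib_i$, where $\bar A=\sum_iA_i$.
\end{itemize}

\begin{assumption}\label{ass}
The problem is feasible, each $\nabla f_i$ is $L$-Lipschitz, and $f$ is $\mu$-strongly convex.\hfill$\square$
\end{assumption}

Let $Q=L/\mu$ and $a=1/\sqrt Q$. We write the feasible set as $\{x^\circ+Uu:u\in\R^m\}$, where $x^\circ$ is its point of least norm and $U$ has orthonormal columns.

The network is a finite set of \emph{channels}. In each round a channel carries one real number from its sender to one or more other agents. This covers directed links, parallel links and local broadcast. A channel \emph{enters} $S\subseteq V$ if its sender is outside $S$ and some receiver is in $S$. Let $c(S)$ count these channels. A \emph{cut} is a nonempty proper subset of $V$. We set
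\[
\lambda=\min_{S\text{ a cut}}c(S),\qquad N(S)=\dim\bigcap_{i\in S}\ker A_i .
\]

\subsection{Periodic Compression}
For the lower bounds we let compression be performed by any local dynamical system.

\begin{definition}\label{def}
In a \emph{$T$-periodic algorithm}, agent $i$ has a finite-dimensional state, initialized from $(f_i,b_i)$. In round $k\ge0$, its estimate $x_{i,k}$ and its messages are functions of the state, of $(f_i,b_i)$ and of $k\bmod T$. Its next state may also depend on the messages received in that round. These maps may be designed using the network, all the matrices $A_j$, and $\mu,L$.

A \emph{test instance} has $f_i(x)=\frac\mu2\|x-\theta_i\|^2$. The algorithm is
\begin{itemize}
\item[i)] \emph{regular} if, on test instances, all its maps vanish at the origin and are differentiable there, as functions of the state, the messages and $(\theta_i,b_i)$;
\item[ii)] \emph{convergent} if there is a sequence $\gamma_k\to0$ such that $\|x_{i,k}-x^*\|\le\gamma_k\|(\theta,b)\|$ for all $i,k$ and all feasible test instances near the origin.\hfill$\square$
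\end{itemize}
\end{definition}

Every algorithm that starts from zero and is linear apart from gradient evaluations is regular. For such an algorithm, ii) just means $x_{i,k}\to x^*$ on feasible test instances. Examples are the algorithms of \cite{Ren} with a linear periodic ST compressor.

\section{Main Results}
\subsection{The Shortest Period with Distributed Linear Equality Constraints}
Suppose first that $c(S)\ge N(S)$ for every cut. Set $O_1=[A_1;U^\top]$ and $O_i=A_i$ for $i\ge2$. Consider a signal $\xi$ in $\R^d$ of which agent $i$ observes only $O_i\xi$. Stack the messages that agent $i$ receives and sends as $y_i^{\rm in}$ and $y_i^{\rm out}$, and use the time-invariant code
\begin{equation}\label{code}
v_{i,k}=[\delta\,y^{\rm in}_{i,k-1};\,O_i\xi_k],\qquad
y^{\rm out}_{i,k}=\Gamma_iv_{i,k}+\Gamma_i'p_{i,k}.
\end{equation}
Here $p_i$ is an additional local input in $\R^m$, with $p_1=0$.

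\begin{lemma}\label{lem:code}
Suppose that $c(S)\ge N(S)$ for every cut. There are $\delta>0$, matrices $\Gamma_i,\Gamma_i'$ and stable filters $D_i,W,Z_j,E_{ij}$ with the following property. For all $\epsilon>0$, all $\xi$ and all signals $\sigma_1,\dots,\sigma_n$ in $\R^m$, the inputs $p_j=\epsilon Z_j\sigma_j$, $j\ge2$, give
\begin{align}
D_iv_i&=s^{n-1}\xi+\epsilon\sum_{j\ge2}E_{ij}\sigma_j\qquad(i\in V),\label{multicast}\\
\hat\sigma:=s^{n-1}\sigma_1+\epsilon^{-1}Wv_1&=s^{n-1}\sum_{j\in V}\sigma_j.\label{sum}
\end{align}
\end{lemma}

Thus agent 1 receives an exact sum while every agent receives a slightly disturbed copy of $\xi$. To make the disturbance vanish in the limit, we send increments of gradients. The cut-bound compressed algorithm for distributed equalities (CBC-DE) is the code of Lemma \ref{lem:code} with
\begin{equation}\label{DE}
\begin{aligned}
x_i(t)&=(D_iv_i)_t,& g_i(t)&=U^\top\nabla f_i(x_i(t)),\\
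\sigma_{i,t}&=g_i(t)-g_i(t-1),\quad& \xi_t&=x^\circ+Uu(t+n-1)
\end{aligned}
\end{equation}
for $t\ge0$. Here agent 1 runs $\Delta=2n-1$ interleaved copies of Nesterov's method:
\begin{equation}\label{nest}
\begin{aligned}
z(t+\Delta)&=u(t)-\bar g(t)/L,\\
w(t+\Delta)&=(1-a)w(t)+au(t)-(a/\mu)\bar g(t),\\
u(t)&=\frac{z(t)+aw(t)}{1+a},\qquad
\bar g(t)=\frac1n\sum_jU^\top\nabla f_j(x_j(t)),
\end{aligned}
\end{equation}
with $z(t)=w(t)=0$ for $t<\Delta$.

No agent needs to know $x^\circ$, since $O_i\xi_t=b_i$ for $i\ge2$ and $O_1\xi_t=[b_1;u(t+n-1)]$. By \eqref{sum}, the running sum of $\hat\sigma/n$ equals $\bar g(t-n)$ in round $t-1$, in time to form $u(t+n-1)$ in round $t$. This running sum is zero before round $n-1$. Hence the algorithm is time-invariant and starts from the zero state.

For a general period $T$, we build CBC-DE for the network with $T$ copies of each channel. One step is executed in $T$ rounds, and $x_{i,k}=x_i(\lfloor k/T\rfloor)$.

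\begin{theorem}\label{thm:DE}
DLEC-DO admits a convergent regular $T$-periodic algorithm if and only if
\begin{equation}\label{cut}
T\,c(S)\ge N(S)\qquad\text{for every cut }S.
\end{equation}
If \eqref{cut} holds, there is an $\epsilon>0$ such that, on every instance satisfying Assumption \ref{ass}, CBC-DE gives
\begin{equation}\label{rate}
\|x_{i,k}-x^*\|\le\big(6\sqrt Q\,\|x^*\|+R\big)\Big(1-\frac1{4\sqrt Q}\Big)^{\lfloor k/T\rfloor/\Delta},
\end{equation}
where $\Delta=2n-1$ and $R=\max_j\|\nabla f_j(x^*)\|/L$.\hfill$\square$
\end{theorem}

\begin{remark}\rm
Let each agent broadcast one scalar to its neighbors in a connected graph, as in \cite{Wang}. Without constraints, the cut $V\setminus\{j\}$ forces $T\ge d$, so no regular algorithm improves on the period of cyclic scalarization. Now let the graph be complete, and let the agents hold one equation each, linearly independent of one another. Then $N(S)=d-|S|$ and $c(S)=n-|S|$. The shortest period drops to $d-n+1=m+1$, however large $d$ is.

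For $T=1$, the bound \eqref{rate} halves every $O(n\sqrt Q)$ rounds. In high dimension, black-box first-order methods need this order on paths even with unlimited messages \cite{Scaman}.\hfill$\square$
\end{remark}

\subsection{The Shortest Period with Coupled Linear Equality Constraints}
Suppose that $T\lambda\ge d$, and put
\[
\tau=\lceil d/\lambda\rceil,\qquad \Delta=\lceil(\tau+2n-2)/T\rceil .
\]
Apply Lemma \ref{lem:code} in dimension $\lambda$ with no constraints. Then $\xi$ and $\sigma_j$ take values in $\R^\lambda$, and only agent 1 observes $\xi$. We call this the \emph{streaming code}.

Choose orthonormal coordinates of $\R^d$ in which $U=[I_m;0]$. Split each vector into chunks $[\,\cdot\,]_0,\dots,[\,\cdot\,]_{\tau-1}$ of length $\lambda$, padding with zeros. The algorithm for coupled equalities (CBC-CE) consists of the streaming code, the recursion \eqref{nest} with the new $\Delta$, and
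\begin{equation}\label{CE}
\begin{aligned}
g_i(t)&=UU^\top\nabla f_i(x_i(t))+nL\bar A^+b_i,\\
\sigma_{i,\,tT+h}&=[g_i(t)-g_i(t-1)]_h,\\
\xi_{tT+h+n}&=[x^\circ+Uu(t+\Delta)]_h,\\
[x_i(t+\Delta)]_h&=(D_iv_i)_{tT+h+2n-1},
\end{aligned}
\end{equation}
for $t\ge0$ and $0\le h<\tau$. All other samples of $\sigma_i$ and $\xi$ are zero. The last line is also used for $-\Delta\le t<0$, and again $x_{i,k}=x_i(\lfloor k/T\rfloor)$.

\begin{theorem}\label{thm:CE}
CLEC-DO admits a convergent regular $T$-periodic algorithm if and only if $T\lambda\ge d$. In that case there is an $\epsilon>0$ such that, on every instance satisfying Assumption \ref{ass}, CBC-CE satisfies \eqref{rate} with $\Delta=\lceil(\tau+2n-2)/T\rceil$ and $R=\max_j\big(\|\nabla f_j(x^*)\|/L+n\|\bar A^+b_j\|\big)$.\hfill$\square$
\end{theorem}

One accelerated step takes fewer than $2\tau+2n$ rounds at the shortest period $T=\tau$. It takes $\tau+2n-2$ rounds when $T=\tau+2n-2$. The case $A_i=0$ is unconstrained optimization. So, with one channel in each direction of every edge, that problem has a convergent regular time-invariant algorithm exactly when the graph is $d$-edge-connected.

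\subsection{Approximate All-Reduce at the Cut-Set Bound}
In all-reduce, agent $j$ holds $\theta_j\in\R^d$, and each agent $i$ outputs an estimate $x_i$ of $\sum_j\theta_j$.

\begin{theorem}\label{thm:AR}
For every network with $\lambda\ge1$ there is a constant $C$ such that the following holds for all $d$ and all $\epsilon>0$. Some linear protocol with $\lceil d/\lambda\rceil+2n-2$ rounds achieves, for all inputs,
\[
\max_i\Big\|x_i-\sum_j\theta_j\Big\|\le C\epsilon\max_j\|\theta_j\|.
\]
Apart from the scalar gains $\epsilon$ and $\epsilon^{-1}$, its coefficients depend only on the network. Conversely, every linear protocol with fewer than $d/\lambda$ rounds has error at least $\max_j\|\theta_j\|$ on some nonzero input.\hfill$\square$
\end{theorem}

On the complete graph this gives $d/(n-1)+O(n)$ rounds, against $2d/n$ for tree packing \cite{Zhou,Yang}. On the directed ring, the protocol of \cite{Munim} has the smaller additive term $n-2$. However, its perturbation construction with error $O(\epsilon)$ uses matrices of condition number $\Theta(\epsilon^{1-\lceil d/n\rceil})$, whereas the gains above do not depend on $d$.

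\begin{remark}\rm
We count real scalars, as in \cite{Wang,Munim}, and claim no saving in bits. The gain $\epsilon^{-1}$ amplifies noise, the running sum at agent 1 relies on exact initialization, and the admissible $\epsilon$ may be very small. The lower bounds do not cover compressors that are not differentiable at the origin, such as top-$k$ sparsification.\hfill$\square$
\end{remark}

\section{Conclusion}
For regular algorithms, the period times the width of each cut must cover the degrees of freedom that the local constraints leave behind that cut. This condition is also sufficient, with an accelerated rate. Two questions remain open here. One is whether a step of CBC-DE can take $O(n+T)$ rounds instead of $O(nT)$ at the shortest period. The other is how the threshold changes when each agent's maps must be designed without the other agents' matrices.

\appendix
\section{Proof of Theorem \ref{thm:DE}}
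\subsection{Necessity of the Cut Condition}\label{app:nec}
Fix a cut $S$, an agent $i\in S$ and an agent $j_0\notin S$. Let the columns of $J$ be a basis of $\bigcap_{j\in S}\ker A_j$. For $\zeta\in\R^{N(S)}$, take the test instance
\[
b_j=A_jJ\zeta\quad(j\in V),\qquad \theta_{j_0}=nJ\zeta,\qquad\theta_j=0\quad(j\ne j_0).
\]
The unconstrained minimizer $J\zeta$ is feasible, so $x^*=J\zeta$. All data $(\theta_j,b_j)$ in $S$ are zero.

By regularity and the chain rule, every state, message and estimate is differentiable in $\zeta$ at $0$. Let $X_t$ be the derivative of $x_{i,tT}$. Let $Y_t$, with $Tc(S)$ rows, stack the derivatives of the messages entering $S$ in rounds $tT,\dots,tT+T-1$. The linearized agents of $S$ form a $T$-periodic linear system with zero initial state and these messages as its only input. Hence $X_t=\sum_{l<t}M_{t-l}Y_l$ for some matrices $M_l$. The formal series $X(s)=\sum_tX_ts^t$ therefore factors as $M(s)Y(s)$, and all its minors of size $Tc(S)+1$ vanish.

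Differentiating the bound in Definition \ref{def} ii) gives $X_t\to J$. Thus $X(s)$ converges for $|s|<1$, and $(1-s)X(s)\to J$ as $s\uparrow1$ by Abel's theorem. The same minors of $J$ vanish, so $N(S)\le Tc(S)$.

\subsection{Decoding with Delay $n-1$}
Let $\mathcal O$ be the ring of real rational functions with no pole at $s=0$. A matrix $G$ over $\mathcal O$ of full column rank $q$ has a Smith form
\[
G=P[\Lambda;0]P',\qquad\Lambda=\operatorname{diag}(s^{d_1},\dots,s^{d_q}),\quad d_1\le\dots\le d_q,
\]
with $P,P'$ invertible over $\mathcal O$. The sum $\omega_r=d_1+\dots+d_r$ is the least order at $0$ of an $r\times r$ minor, and $\omega_0=0$. Call $G$ \emph{decodable} if $DG=s^{n-1}I$ for some $D$ over $\mathcal O$. By the Smith form, this holds exactly when $G$ has full column rank and $d_q\le n-1$. This description of decoding delay is known \cite{SunLi}, as is the link between generic orders of minors and lengths of disjoint paths \cite{Woude}.

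\begin{lemma}\label{lem:delay}
Consider \eqref{code} with $\delta=1$, no inputs $p_j$, a source in $\R^q$, $q\ge1$, and arbitrary observation matrices $O_j$. Let $\rk(S)$ be the rank of the stacked $O_j$, $j\in S$. Fix $i\in V$, and suppose that $c(S)+\rk(S)\ge q$ for all $S\ni i$, including $S=V$. Then the transfer matrix $G$ from the source to $v_i$ is decodable for all gains $\Gamma_j$ outside a proper algebraic set.
\end{lemma}

\emph{Proof:} The messages satisfy an equation $y=sFy+F'\xi$. So $G$ has entries in $\mathcal O$, and their Taylor coefficients are polynomials in the gains. For a set $B$ of channels, let $c_B(S)$ count those entering $S$, and put
\[
\rho(B)=\min_{S\ni i}\big(c_B(S)+\rk(S)\big),\qquad\ell_r=\min\{|B|:\rho(B)\ge r\}.
\]
We prove three inequalities, which together give $d_q=\omega_q-\omega_{q-1}\le n-1$.

\emph{Step 1: $\omega_q\le\ell_q$ for generic gains.} Take $B$ with $|B|=\ell_q$ and $\rho(B)\ge q$. Consider all rows of all $O_j$, each located at its agent. The sets of rows that can be routed to $i$ along channel-disjoint paths in $B$ are the independent sets of a matroid, a gammoid \cite{Schrijver}. Replace each channel by an arc of capacity one, followed by arcs of infinite capacity to its receivers. The max-flow min-cut theorem then gives the rank function
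\[
r_1(Y)=\min_{S\ni i}\big(c_B(S)+|Y_S|\big),
\]
where $Y_S$ consists of the rows of $Y$ located in $S$.

Let $r_2$ be linear rank. Edmonds' matroid intersection theorem \cite{Schrijver} gives a common independent set of size $\min_Y(r_1(Y)+r_2(Y^c))$. This is at least $q$, because $|Y_S|+r_2(Y^c)\ge\rk(S)$. Choose gains that simply forward these $q$ independent rows along their paths. Then some $q\times q$ minor of $G$ is a nonzero multiple of $s^\ell$, where $\ell\le|B|$ is the total length of the paths. The coefficient of $s^\ell$ in this minor is thus a nonzero polynomial in the gains. Outside its zero set, $G$ has full column rank and $\omega_q\le\ell_q$.

\emph{Step 2: $\omega_{q-1}\ge\ell_{q-1}$.} This is trivial for $q=1$. Otherwise, give each channel $e$ its own delay variable $s_e$. A minor of size $q-1$ and order $\omega_{q-1}$ becomes a power series containing a monomial of total degree $\omega_{q-1}$. Let $B$ be the set of channels in that monomial, so that $|B|\le\omega_{q-1}$. The minor remains nonzero when we set $s_e=0$ for $e\notin B$.

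After this substitution, fix any $S\ni i$. The signal $v_i$ is a linear function, with power series coefficients, of the observations in $S$ and the $c_B(S)$ entering messages. Hence $q-1\le c_B(S)+\rk(S)$. It follows that $\rho(B)\ge q-1$ and $|B|\ge\ell_{q-1}$.

\emph{Step 3: $\ell_q\le\ell_{q-1}+n-1$.} Suppose that $\rho(B)=q-1$. A channel contributes to $c_B(S)$ the indicator that $S$ contains its sender or a receiver, minus the indicator that $S$ contains its sender. So $c_B+\rk$ is submodular, and the sets $S\ni i$ of value $q-1$ are closed under intersection. Let $S_0$ be the smallest one. By hypothesis some channel outside $B$ enters $S_0$, and in particular $S_0\ne V$.

Add this channel to $B$. Every set that still has value $q-1$ had that value before and differs from $S_0$. So either $\rho$ has reached $q$, or the smallest such set has strictly grown. A chain of cuts has at most $n-1$ members, so at most $n-1$ additions are needed.\hfill$\square$

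\subsection{Proof of Lemma \ref{lem:code}}
First take $\delta=1$, and write $v_i=G_i\xi+\sum_{j\ge2}H_{ij}p_j$. We use the cut condition twice.

For the source $\xi$, every cut has $c(S)+\rk(S)\ge N(S)+(d-N(S))=d$. Also $\rk(V)=d$, since the columns of $U$ span $\bigcap_j\ker A_j$. By Lemma \ref{lem:delay}, generic gains give $D_iG_i=s^{n-1}I_d$ for all $i$, with $D_i$ over $\mathcal O$. If $m=0$, only the rescaling at the end of the proof remains.

Now let $m\ge1$ and $j\ge2$. Take the source $[\xi;p_j]\in\R^{d+m}$, where agent $j$ also observes $p_j$, and take agent 1 as the receiver. The $m$ rows of $U^\top$ are orthogonal to the rows of every $A_i$. So a cut $S\ni1$ has $\rk(S)\ge d-N(S)+m$, and therefore $c(S)+\rk(S)\ge d+m$. Also $\rk(V)=d+m$. Thus $[G_1,H_{1j}]$ is decodable for generic gains. Fix gains for which all these finitely many conclusions hold. The last $m$ rows of the decoder form a matrix $W_j$ over $\mathcal O$ with
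\[
W_jG_1=0,\qquad W_jH_{1j}=s^{n-1}I_m .
\]

We need a single filter that serves all $j$. Put $W_0=[W_2;\dots;W_n]$. Then $W_0G_1=0$, and $W_0H_{1j}$ is decodable because it contains the block $s^{n-1}I_m$. Write its Smith form as $P_j[\Lambda_j;0]P_j'$, so that $s^{n-1}\Lambda_j^{-1}$ has entries in $\mathcal O$. Each real matrix $P_j(0)[I_m;0]$ has rank $m$. A generic real matrix $K$ with $m$ rows therefore makes every $KP_j[I_m;0]$ invertible at $s=0$, and hence over $\mathcal O$. Define
\[
W=KW_0,\qquad Z_j=s^{n-1}(WH_{1j})^{-1}.
\]
Since $WH_{1j}=(KP_j[I_m;0])\Lambda_jP_j'$, the matrix $Z_j$ has entries in $\mathcal O$. We have obtained
\begin{equation}\label{ids}
D_iG_i=s^{n-1}I_d,\qquad WG_1=0,\qquad WH_{1j}Z_j=s^{n-1}I_m .
\end{equation}

Finally, a general $\delta$ in \eqref{code} replaces $G_i(s),H_{ij}(s)$ by $G_i(\delta s),H_{ij}(\delta s)$. The identities \eqref{ids} persist with the filters $\delta^{1-n}D_i(\delta s)$, $W(\delta s)$ and $\delta^{1-n}Z_j(\delta s)$. For small $\delta$, none of these matrices has a pole in $|s|\le2$. Then \eqref{multicast} and \eqref{sum} follow with $E_{ij}=D_iH_{ij}Z_j$.\hfill$\square$

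\subsection{Convergence of CBC-DE}
The next lemma serves both algorithms.

\begin{lemma}\label{lem:conv}
Let Assumption \ref{ass} and \eqref{nest} hold with some $\Delta\ge1$. Suppose that $x_i(t)=\chi(t)+e_i(t)$, where $\chi(t)\in\{0,x^\circ\}$ for $t<\Delta$ and $\chi(t)=x^\circ+Uu(t)$ for $t\ge\Delta$. Let $g_j(t)=\phi_j(x_j(t))$ for $t\ge0$, where $\phi_j$ is $L$-Lipschitz and $\|\phi_j(x^*)\|\le LR$. Suppose that
\begin{equation}\label{err}
\|e_i(t)\|\le\epsilon C\sum_{l=0}^t2^{l-t}\max_j\|g_j(l)-g_j(l-1)\|,
\end{equation}
and that $729\,\epsilon CLQ\le1$. Then $\|x_i(t)-x^*\|\le(6\sqrt Q\|x^*\|+R)\beta^t$, where $\beta=(1-a/4)^{1/\Delta}$.
\end{lemma}

\emph{Proof:} The function $\varphi(u)=f(x^\circ+Uu)-f(x^*)$ is $\mu$-strongly convex and $L$-smooth, and its minimizer satisfies $\|u^*\|\le\|x^*\|$. Define
\[
\Theta(z,w)=\Big(\tfrac2\mu\varphi(z)+\|w-u^*\|^2\Big)^{1/2}.
\]
It bounds $\|z-u^*\|$ and $\|w-u^*\|$, and hence $\|u-u^*\|$.

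We first recall the standard estimate for an exact step $(z,w)\mapsto(z^+,w^+)$ with $g=\nabla\varphi(u)$. For this computation, translate $u^*$ to $0$. We have $\varphi(z^+)\le\varphi(u)-\|g\|^2/(2L)$ and $a^2/\mu=1/L$, and also
$a((1-a)w+au)=(1-a)(u-z)+au$. Expanding $\|w^+\|^2$ and using convexity of the squared norm gives
\begin{align*}
\varphi(z^+)+\tfrac\mu2\|w^+\|^2
&\le(1-a)\big[\varphi(u)+\langle g,z-u\rangle+\tfrac\mu2\|w\|^2\big]\\
&\quad+a\big[\varphi(u)-\langle g,u\rangle+\tfrac\mu2\|u\|^2\big]\\
&\le(1-a)\big[\varphi(z)+\tfrac\mu2\|w\|^2\big].
\end{align*}
So an exact step multiplies $\Theta$ by at most $1-a/2$.

Since $\|\nabla\varphi\|^2\le2L\varphi$, the function $(2\varphi/\mu)^{1/2}$ is $\sqrt Q$-Lipschitz. A gradient error $\eta$ moves $z^+$ by $\|\eta\|/L$ and $w^+$ by $\sqrt Q\|\eta\|/L$. It therefore changes $\Theta$ by at most $\sqrt{2Q}\|\eta\|/L$.

Fix a horizon $t_0$, and take maxima over $i\in V$ and $0\le t\le t_0$:
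\[
X=\max\beta^{-t}\|x_i(t)-x^*\|,\qquad Y=\max\beta^{-t}\|e_i(t)\|.
\]
Put $M=4\sqrt Q\|x^*\|+6QY$ and $\Theta_t=\Theta(z(t),w(t))$. We claim that $\Theta_t\le M\beta^{t-\Delta}$ for $\Delta\le t\le t_0$. Note that $\beta\ge\beta^\Delta\ge3/4$.

For $\Delta\le t<2\Delta$, the step starts from $(0,0)$, where $\Theta\le\sqrt{Q+1}\|x^*\|$. Since $U^\top\nabla f(x^*)=0$ and $\|\chi(t-\Delta)-x^*\|\le\|x^*\|$, we have $\|\bar g(t-\Delta)\|\le L(\|x^*\|+Y)$. Hence
\[
\Theta_t\le\sqrt{Q+1}\,\|x^*\|+\sqrt{2Q}\,(\|x^*\|+Y)\le\tfrac34M\le M\beta^{t-\Delta}.
\]
For $t\ge2\Delta$, the gradient error is at most $LY\beta^{t-\Delta}$. We have $(1-a/2)\beta^{-\Delta}\le1-a/4$ and $\sqrt{2Q}\,Y\le aM/4$, so induction gives
\[
\Theta_t\le(1-a/2)M\beta^{t-2\Delta}+\sqrt{2Q}\,Y\beta^{t-\Delta}\le M\beta^{t-\Delta}.
\]
This proves the claim. Together with $\|\chi(t)-x^*\|\le M$ for $t<\Delta$, it yields $\|\chi(t)-x^*\|\le\frac43M\beta^t$ for all $t\le t_0$. Therefore
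\[
X\le Y+\tfrac43M\le\tfrac{16}3\sqrt Q\|x^*\|+9QY.
\]

In the other direction, $\|g_j(l)-g_j(l-1)\|\le3L(X+R)\beta^l$ for $0\le l\le t_0$, where $g_j(-1)=0$. As $\sum_{r\ge0}(2\beta)^{-r}\le3$, \eqref{err} gives $Y\le9\epsilon CL(X+R)$. Hence $9QY\le(X+R)/9$, and so $X\le6\sqrt Q\|x^*\|+R/8$. The horizon $t_0$ was arbitrary.\hfill$\square$

\medskip
Under \eqref{cut}, Lemma \ref{lem:code} applies to the network with $T$ copies of each channel. Its identities hold for arbitrary signals, so they hold in the closed loop \eqref{DE}. By \eqref{multicast} and stability of $E_{ij}$, the hypotheses of Lemma \ref{lem:conv} hold for small $\epsilon$, with $\chi(t)=\xi_{t-n+1}$, $\phi_j=U^\top\nabla f_j$, and a constant $C$ that depends only on the code. This proves \eqref{rate}. On test instances CBC-DE is linear with zero initial state, so it is regular and convergent.\hfill$\square$

\section{Proof of Theorem \ref{thm:CE}}
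For necessity, take a cut $S$ with $c(S)=\lambda$ and an agent $j_0\notin S$. For $\zeta\in\R^d$, set $b_{j_0}=\bar A\zeta$ and $\theta_{j_0}=n\zeta$, and let all other $b_j,\theta_j$ be zero. Then $x^*=\zeta$. The argument of Appendix \ref{app:nec} with $J=I_d$ gives $T\lambda\ge d$.

For sufficiency, we first check that \eqref{CE} can be executed. Since $x^\circ=\bar A^+\sum_jb_j$, we have
\[
\frac1n\sum_jg_j(t)=U\bar g(t)+Lx^\circ .
\]
By \eqref{sum}, agent 1 obtains chunk $h$ of this vector in round $tT+h+n-1$, by keeping one running sum for each chunk. The two terms on the right occupy disjoint coordinates, and the updates of $z,w,u$ act coordinatewise. So agent 1 can form $\xi_{tT+h+n}$ in time.

The last chunk of $x_i(t+\Delta)$ is decoded in round $tT+\tau+2n-2\le(t+\Delta)T$, before agent $i$ sends the messages of that round. So $g_i(t+\Delta)$ is also available in time. All these operations depend on the round only modulo $T$. Started from zero, they give $\xi_k=0$ for $k<n$, as required.

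By \eqref{multicast}, $x_i(t)=\chi(t)+e_i(t)$, where $\chi(t)=0$ for $t<\Delta$ and $\chi(t)=x^\circ+Uu(t)$ otherwise. The chunks of $e_i(t)$ are samples of $\epsilon\sum_jE_{ij}\sigma_j$ from rounds between $(t-\Delta)T$ and $tT$. The increment $g_j(l)-g_j(l-1)$ is fed in between rounds $lT$ and $(l+1)T-1$. Stability of $E_{ij}$ therefore gives \eqref{err}, with $C$ depending only on the code, $T$ and $\Delta$. Lemma \ref{lem:conv} with $\phi_j=UU^\top\nabla f_j+nL\bar A^+b_j$ proves \eqref{rate}. Regularity and convergence follow from linearity on test instances, as before.\hfill$\square$

\section{Proof of Theorem \ref{thm:AR}}
Use the streaming code, which depends only on the network. Set $\sigma_{j,h}=[\theta_j]_h$ for $0\le h<\tau$ and $\sigma_{j,h}=0$ otherwise, and let agent 1 choose $\xi=s\hat\sigma$. By \eqref{multicast} and \eqref{sum},
\[
D_iv_i=s^{2n-1}\sum_{j\in V}\sigma_j+\epsilon\sum_{j\ge2}E_{ij}\sigma_j .
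\]
Agent $i$ outputs the samples at times $2n-1,\dots,\tau+2n-2$. These use only the messages of the first $\tau+2n-2$ rounds. Young's convolution inequality gives the stated error with $C=\max_i\sum_{j\ge2}\sum_k\|E_{ij,k}\|$, where $E_{ij,k}$ is the impulse response of $E_{ij}$ and the norm is the operator norm.

Conversely, take a cut $S$ with $c(S)=\lambda$, and let a single agent $j_0\notin S$ have a nonzero input. In fewer than $d/\lambda$ rounds, fewer than $d$ linear functionals of $\theta_{j_0}$ enter $S$. Choose $\theta_{j_0}\ne0$ in their common kernel. Every agent in $S$ then outputs $0$, and its error is $\|\theta_{j_0}\|$.\hfill$\square$

\end{document}
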